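# An extremal types theorem for ratios of maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the limit laws of the ratio $M_1/(M_1+M_2)$ of the componentwise maxima of independent and identically distributed nonnegative vectors, and of its analogue in every dimension. Margins and dependence are arbitrary, and the maxima themselves need not have a limit law. We prove that every limit is the ratio of a max-stable Fréchet vector, unless the observations have a slowly varying tail, in which case any law can occur. We find the domains of attraction and the distributions whose ratio does not depend on the sample size. We also prove a converse for continuous margins: given a nondegenerate limit ratio, the maxima have a Fréchet limit exactly when a single Kendall's tau converges to a value below one. Two applications are given.

## 1 Introduction

Many distributions on the unit interval are obtained as the law of $X_1/(X_1+X_2)$. When the two variables describe extreme events, they are commonly taken to be Fréchet. Nadarajah and Kotz (2006) computed the law of the quotient in the independent case. Wang (2011) studied its tail for jointly Fréchet pairs. Vila and Quintino (2025) started from a correlated pair and obtained the three-parameter unit-Fréchet (UF) distribution. The same ratio is a basic tool for extreme value copulas (Ghoudi et al., 1998). In higher dimensions it gives the choice probabilities of the generalized extreme value (GEV) models of McFadden (1978).

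The argument for Fréchet variables is the Fisher–Tippett theorem. That theorem applies to a ratio only when the maxima themselves have a limit law. A ratio, however, needs no normalizing constants, and it can converge when the maxima have no limit under any affine normalization (Remark 4.6). The classical theory therefore does not say which unit distributions are limits of ratios of maxima, or what such convergence implies about the data.

Questions of this kind have a long history for sums. Breiman (1965) treated randomly weighted averages. Chistyakov and Götze (2004) settled the conjecture of Logan et al. (1973) on self-normalized sums. For extremes of one sample, Smid and Stam (1975) treated quotients of order statistics. In these problems a nontrivial limit forces a classical domain of attraction, from which the limit is then read off. For componentwise maxima that implication is false, so another method is needed.

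The closest earlier work concerns exact invariance. Yellott (1977) characterized the logit model, among models with independent and identically distributed utility errors, by invariance under replication of the alternatives. Robertson and Strauss (1981) and Lindberg et al. (1995) studied distribution functions that are functions of a homogeneous function. The Archimax copulas of Capéraà et al. (2000) have the same structure. We know of no earlier description of the limit laws.

In this work, we show that Fréchet ratios are the only possible limits outside the slowly varying case, and that this exception cannot be removed (Theorem 4.4). We characterize convergence (Theorem 4.1) and exact invariance (Theorem 4.5), and show that a nonconstant limit forces heavy tails (Theorem 4.7). Finally, we identify the one additional condition under which the maxima themselves converge (Theorem 4.8).

The paper proceeds as follows. Section 2 contains the preliminaries. Section 3 introduces the ratio of maxima and a transform that determines its law. Section 4 proves the main results, Section 5 gives two applications, and Section 6 concludes.

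## 2 Preliminaries

Throughout, $d\geq2$, $\mathbf 1=(1,\dots,1)$, $\max x=\max_i x_i$ and $\|x\|=\max_i|x_i|$. Other operations on vectors are componentwise, and $\log0=-\infty$. The *ratio* of a nonzero vector $x\geq0$ is the point $x/(x_1+\dots+x_d)$ of the closed unit simplex $\Delta$.

### 2.1 Fréchet vectors and their ratios

A random vector $\zeta$ in $[0,\infty)^d\setminus\{0\}$ is a *Fréchet vector of shape* $\alpha>0$ if, for every $n$, the maximum of $n$ independent copies of $\zeta$ has the law of $n^{1/\alpha}\zeta$. Each coordinate is then identically zero or has distribution function $\exp\{-(x/\sigma_i)^{-\alpha}\}$. A random point of $\Delta$ with the law of the ratio of such a vector is a *Fréchet ratio of shape* $\alpha$.

For example, take two Fréchet margins of shape $\alpha$, joined by the copula
$$C_\rho(u,v)=uv\exp\left\{-\rho\,\frac{\log u\,\log v}{\log(uv)}\right\},\qquad 0\le\rho\le1 .$$
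The first coordinate of the ratio then has the law ${\rm UF}(\sigma,\alpha,\rho)$, with $\sigma=\sigma_1/\sigma_2$.

A variable $R\geq 0$ has a *slowly varying tail* if it is unbounded and $\mathbb P(R>ct)/\mathbb P(R>t)\to1$ as $t\to\infty$, for every $c>0$.

### 2.2 Increasing functions of several variables

A function $u:\mathbb R^d\to\mathbb R$ is *$m$-increasing* if all its mixed forward differences in $k$ distinct variables, $1\le k\le m$, are nonnegative. This property is preserved by mixtures and pointwise limits. For continuous $u$, it means that $\partial_Su\geq0$ in the sense of distributions for $1\le|S|\le m$, where $\partial_S=\prod_{i\in S}\partial/\partial x_i$.

Distribution functions of vectors in $[-\infty,\infty)^d$ are $d$-increasing. Conversely, a continuous, nonnegative, $d$-increasing function with supremum $1$ is such a distribution function.

We need a chain rule that assumes no smoothness of $u$.

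**Lemma 2.1.** Let $|S|=m$. Let $u$ be continuous and $(m-1)$-increasing, and suppose that $\nu_1=\partial_Su$ is a signed Radon measure. Then there are Radon measures $\nu_2,\dots,\nu_m\geq0$ such that
$$\partial_S\Phi(u)=\sum_{k=1}^m\Phi^{(k)}(u)\,\nu_k\tag{1}$$
for every $\Phi$ that is smooth on an open interval containing the range of $u$. If $S=\{1,2\}$ and $u$ is locally Lipschitz, then $\nu_2=\partial_1u\,\partial_2u\,dx$.

*Proof.* Let $u_\delta$ be a standard mollification of $u$. By Faà di Bruno's formula, (1) holds for $u_\delta$ with
$$\nu_{k,\delta}=\sum_{\{B_1,\dots,B_k\}}\ \prod_{i=1}^k\partial_{B_i}u_\delta ,$$
the sum being over the partitions of $S$ into $k$ blocks. These functions are nonnegative for $k\geq2$. The functions $\nu_{1,\delta}$ are bounded in $L^1_{\rm loc}$ and converge vaguely to $\nu_1$. Taking $\Phi=\exp$ and a test function $\chi\geq0$, we get
$$\sum_{k\geq2}\int\chi e^{u_\delta}\nu_{k,\delta}=(-1)^m\int e^{u_\delta}\partial_S\chi-\int\chi e^{u_\delta}\nu_{1,\delta}=O(1).$$
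Hence all the $\nu_{k,\delta}$ converge vaguely along some sequence $\delta\to0$. Since $u_\delta\to u$ locally uniformly, (1) follows. In the Lipschitz case, $\partial_iu_\delta\to\partial_iu$ almost everywhere and locally boundedly, which identifies $\nu_2$. ∎

In particular, if $u$ is continuous and $m$-increasing and $\Phi',\dots,\Phi^{(m)}\geq0$, then $\Phi(u)$ is $m$-increasing. This consequence is known (Morillas, 2005; Ressel, 2012; see also Herrmann et al., 2026).

## 3 The ratio of maxima

Let $X$ be any random vector in $[0,\infty)^d\setminus\{0\}$. Let $M^{(n)}$ be the maximum of $n$ independent copies of $X$, and put
$$W^{(n)}=\frac{M^{(n)}}{M^{(n)}_1+\dots+M^{(n)}_d}.$$
Write $F$ for the distribution function of $\log X$, and set
$$V=-\log F,\qquad q_x(s)=\inf\{t:V(x+t\mathbf 1)\le s\},\qquad x\in\mathbb R^d,\ s>0 .$$
Thus $\exp q_x(s)$ is the $e^{-s}$-quantile of $\max_i e^{-x_i}X_i$. The function $q_x$ is finite and nonincreasing, and $|q_x-q_0|\le\|x\|$. If $\eta$ is standard exponential, then
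$$\max(\log M^{(n)}-x)\overset d=q_x(\eta/n).\tag{2}$$

For a random point $W$ of $\Delta$, define
$$L_W(x)=\mathbb E\min_i(x_i-U_i),\qquad U=\log(W/\|W\|).$$
The variable under the expectation is a continuous function of $W$, bounded by $\|x\|$. For $W=W^{(n)}$ it equals $\max\log M^{(n)}-\max(\log M^{(n)}-x)$. Truncate both terms at $\pm A$, apply (2) to each, and let $A\to\infty$. Bounded convergence gives
$$L_{W^{(n)}}(x)=\int_0^\infty\{q_0(s/n)-q_x(s/n)\}e^{-s}\,ds.\tag{3}$$

Up to signs, $L_W$ is the surplus function of random utility theory, where the next facts are essentially known (McFadden, 1978; Fosgerau et al., 2013).

**Proposition 3.1.** Let $L=L_W$.

(a) $L$ is Lipschitz and $d$-increasing, $L(0)=0$, and $L(x+t\mathbf 1)=L(x)+t$.

(b) $L$ determines the law of $W$. Moreover, $W^{(n)}\overset d\to W$ if and only if $L_{W^{(n)}}\to L$ pointwise.

(c) $W$ is a Fréchet ratio of shape $\alpha$ if and only if $-e^{-\alpha L}$ is $d$-increasing. The Fréchet vector can then be chosen so that $\mathbb P(\log\zeta\le x)=\exp\{-e^{-\alpha L(x)}\}$.

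*Proof.* (a) The formula $L(x)=\int\{\mathbb P(U+t\mathbf 1\le x)-1_{\{t\le0\}}\}\,dt$ shows that $L$ is $d$-increasing. The other claims are immediate.

(b) The left derivative of $L$ in $x_i$ is the probability that $i$ minimizes $x_j-U_j$ over $j$. If $x\le0$ and $x_i=0$, this is $\mathbb P(U_i=0,\,U\le x)$. The events $\{U_i=0\}$ cover the sample space, so these probabilities determine the law of $U$. The second claim follows from the compactness of $\Delta$.

(c) If $X$ is a Fréchet vector, then $V(x+t\mathbf 1)=e^{-\alpha t}V(x)$. So $q_x(s)=\alpha^{-1}\log\{V(x)/s\}$, and (3) gives $e^{-\alpha L}=V/V(0)$. The function $-V(x)=\lim_n n\{F(x+\alpha^{-1}\log n\,\mathbf 1)-1\}$ is $d$-increasing.

Conversely, let $-e^{-\alpha L}$ be $d$-increasing. By Lemma 2.1, $\exp\{-e^{-\alpha L}\}$ is a distribution function. By (a), it is that of $\log\zeta$ for a Fréchet vector $\zeta$. The computation just made shows that the ratio of $\zeta$ has transform $L$, and (b) applies. ∎

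**Remark 3.2.** Let $d=2$ and $W_1,W_2>0$ almost surely, and let $H$ be the distribution function of $\log(W_1/W_2)$. The coordinates $t=L(x)$, $y=x_1-x_2$ preserve Lebesgue measure. Almost everywhere, $\partial_1L=1-H(y)$ and $\partial_2L=H(y)$. So Lemma 2.1 reads
$$\partial_{12}\Psi(L)=\big\{\Psi'(t)\,H(dy)+\Psi''(t)\,H(y)(1-H(y))\,dy\big\}\,dt.\tag{4}$$
With $\Psi(t)=-e^{-\alpha t}$ we recover the classical bivariate condition (cf. Tiago de Oliveira, 1980): $W$ is a Fréchet ratio of shape $\alpha$ exactly when $H(dy)\geq\alpha H(1-H)\,dy$.

## 4 Limit properties

### 4.1 Domains of attraction

**Theorem 4.1.** We have $W^{(n)}\overset d\to W$ if and only if
$$\lim_{s\downarrow0}\frac1s\int_0^s\{q_0(z)-q_x(z)\}\,dz=L_W(x)\qquad\text{for every }x\in\mathbb R^d.\tag{5}$$

*Proof.* Put $r_x=q_0-q_x$, a bounded function. We show that both statements are equivalent to
$$\int_0^\infty r_x(s/n)f(s)\,ds\longrightarrow L_W(x)\int_0^\infty f(s)\,ds\qquad\text{for all }x\text{ and all }f\in L^1(0,\infty).\tag{6}$$
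If $W^{(n)}\overset d\to W$, then (3) with $mn$ in place of $n$ gives (6) for $f(s)=e^{-ms}$, $m=1,2,\dots$. These functions span a dense subspace of $L^1$, by the substitution $z=e^{-s}$ and the Weierstrass theorem. Hence (6) holds. Conversely, (6) with $f(s)=e^{-s}$ gives convergence by Proposition 3.1(b).

Similarly, (5) gives (6) for indicators of intervals $(0,a)$, whose span is dense. Finally, (6) gives (5) along $s=1/n$, which suffices because $r_x$ is bounded. ∎

Condition (5) holds only on average. Monotonicity turns it into a pointwise statement about the level sets of $F$.

**Lemma 4.2.** Suppose that $W^{(n)}\overset d\to W$, and let $L=L_W$. Given integers $n_j\to\infty$ and real numbers $b_j$, pass by Helly's theorem to a subsequence along which
$$v(t)=\lim_j n_jV((b_j+t)\mathbf 1)\in[0,\infty]$$
exists for all $t$. Then
$$n_jV(x+b_j\mathbf 1)\to v(L(x))\quad\text{whenever $v$ is continuous at }L(x).\tag{7}$$
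Moreover, $K(L)$ is $d$-increasing, where $K(t)=e^{-v(t+)}$.

*Proof.* Fix $x$. Every subsequence has a further one along which $n_jV(x+(b_j+t)\mathbf 1)$ has a limit $\tilde v(t)$ for all $t$. Let $q(s)=\inf\{t:v(t)\le s\}\in[-\infty,\infty]$, and define $\tilde q$ from $\tilde v$ in the same way. For all but countably many $s$,
$$q_0(s/n_j)-b_j\to q(s),\qquad q_x(s/n_j)-b_j\to\tilde q(s).$$
Where $q$ is infinite, $\tilde q=q$, because $r_x$ is bounded. Where $q$ is finite, $r_x(s/n_j)\to q(s)-\tilde q(s)$ boundedly, and (6) shows that this limit equals $L(x)$ almost everywhere.

Thus $\tilde q=q-L(x)$ almost everywhere. Since $v(t+)$ is the Lebesgue measure of $\{s:q(s)>t\}$, we obtain $\tilde v(t+)=v((t+L(x))+)$ for all $t$. If $v$ is continuous at $L(x)$, then $\tilde v(0)=v(L(x))$, which proves (7).

Apply (7) at the corners of a box translated by $t\mathbf 1$. For all but countably many $t$, the corresponding mixed difference of $K(L)$ is a limit of mixed differences of the distribution functions $F^{n_j}$, so it is nonnegative. Now let $t\downarrow0$. ∎

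### 4.2 Characterization as a Fréchet ratio

The function $K$ in Lemma 4.2 need not be of extreme value type, and its tail may be arbitrarily heavy. The central step is that it can nevertheless be replaced by an exponential. The idea is that a bounded $K$ must be concave somewhere, and a suitable average separates this concavity from all higher derivatives.

**Proposition 4.3.** Let $L=L_W$. Suppose that $K(L)$ is $d$-increasing for some bounded, nondecreasing, right-continuous and nonconstant $K$. Then $W$ is a Fréchet ratio of some shape $\alpha>0$.

*Proof.* After an affine change, $K$ is the distribution function of a probability measure $\pi$. For $\varepsilon>0$, put
$$g(t)=\frac1{1+e^{\varepsilon t}},\qquad\Psi_\varepsilon(y)=\int\{K(y-t)-K(-t)\}g(t)\,dt .$$
The integral converges absolutely. The function $\Psi_\varepsilon(L)$ is $d$-increasing, because $K(L(x)-t)=K(L(x-t\mathbf 1))$. By Fubini's theorem, $w=\Psi_\varepsilon'$ equals $g*\pi$. Since $g'=-\varepsilon g(1-g)$, each derivative $g^{(i)}$ is $\varepsilon^{i-1}g'$ times a fixed polynomial in $g$. Therefore
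$$0<w<1,\qquad w'<0,\qquad|w^{(i)}|\le C_i\,\varepsilon^{i-1}|w'|\quad(i\geq2),\tag{8}$$
with absolute constants $C_i$.

We prove by induction on $m\le d$ that $-e^{-\alpha L}$ is $m$-increasing for some $\alpha>0$. The case $m=1$ is clear. Suppose that $u=-e^{-\alpha L}$ is $(m-1)$-increasing. For $0<\beta<\alpha$, so is $-e^{-\beta L}=-(-u)^{\beta/\alpha}$, since all derivatives of $z\mapsto-(-z)^{\beta/\alpha}$ are positive on $(-\infty,0)$. It remains to fix $S$ with $|S|=m$ and to show that $\partial_S(-e^{-\beta L})\geq0$ for all small $\beta$.

Lemma 2.1, applied to $L$, shows that $\partial_Su$ is a signed Radon measure. So the lemma also applies to $u$, and yields measures $\nu_k$. Let $D=d/dy$. Under the substitution $z=-e^{-\alpha y}$,
$$\frac{d^k}{dz^k}=\frac{(k-1)!}{\alpha}\,e^{k\alpha y}P_k(D)D,\qquad P_k(\xi)=\prod_{i=1}^{k-1}\Big(1+\frac{\xi}{i\alpha}\Big).$$
Put $\lambda_k=\alpha^{-1}(k-1)!\,e^{k\alpha L}\nu_k$ and $\lambda=\sum_{k=1}^m\lambda_k$. For every smooth $\Psi$, formula (1) becomes
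$$\partial_S\Psi(L)=\Psi'(L)\,\lambda+\sum_{k=2}^m\big[(P_k(D)-1)\Psi'\big](L)\,\lambda_k.\tag{9}$$
Here $\lambda_k\geq0$ for $k\geq2$. The choice $\Psi(y)=y$ shows that $\lambda=\partial_SL\geq0$.

For $k\geq2$ we have $P_k(0)=1$ and $P_k'(0)\geq1/\alpha$. By (8), we can fix $\varepsilon$ so small that $(P_k(D)-1)w\le w'/(2\alpha)$ for $2\le k\le m$. Then (9) with $\Psi=\Psi_\varepsilon$ gives
$$0\le\lambda-\frac{|w'(L)|}{2\alpha}\sum_{k=2}^m\lambda_k .$$
Hence, on the open slab $\{|L|<1\}$, we have $\lambda\geq c\sum_{k\geq2}\lambda_k$ for a constant $c>0$.

Now take $\Psi(y)=-e^{-\beta y}$ in (9):
$$\partial_S(-e^{-\beta L})=\beta e^{-\beta L}\Big\{\lambda-\sum_{k=2}^m(1-P_k(-\beta))\lambda_k\Big\}.$$
For small $\beta$, every $1-P_k(-\beta)$ is at most $c$, so this measure is nonnegative on the slab. Translation by $t\mathbf 1$ multiplies $e^{-\beta L}$ by a positive constant, and the translates of the slab cover $\mathbb R^d$. The measure is therefore nonnegative everywhere. This completes the induction, and Proposition 3.1(c) finishes the proof. ∎

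### 4.3 The limit laws

**Theorem 4.4 (Extremal types for ratios).**

(a) Suppose that $\|X\|$ does not have a slowly varying tail. If $W^{(n)}\overset d\to W$, then $W$ is a Fréchet ratio. Every Fréchet ratio arises in this way.

(b) Every law on $\Delta$ is the limit of $W^{(n)}$ for some $X$ such that $\|X\|$ has a slowly varying tail.

*Proof.* (a) By Proposition 4.3, it suffices to choose $n_j$ and $b_j$ in Lemma 4.2 so that $K$ is nonconstant.

If $\|X\|$ is bounded, take $n_j=j$ and let $e^{b_j}$ be its essential supremum. Then $K=1_{[0,\infty)}$.

Otherwise $V(t\mathbf 1)\sim\mathbb P(\|X\|>e^t)>0$ as $t\to\infty$. The tail is monotone and not slowly varying, so there are $b_j\to\infty$ with $V((b_j+1)\mathbf 1)/V(b_j\mathbf 1)\to\delta<1$. Take $n_j=\lceil1/V(b_j\mathbf 1)\rceil$. Then $v(0)=1$ and $v(1)=\delta$, so $K$ is nonconstant.

For the last claim, let $X$ be a Fréchet vector.

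(b) Let $X=RW$, where $R$ is independent of $W$ and $1/\log R$ is uniform on $(0,1)$. Among $n$ copies of $R$, the second largest divided by the largest tends to $0$ in probability. Thus $W^{(n)}$ differs by $o_{\mathbb P}(1)$ from the copy of $W$ attached to the largest. That copy has the law of $W$. ∎

The mechanism in (b), domination by a single observation, is the one found for sums by Darling (1952).

### 4.4 Invariance

When convergence is replaced by equality, the exceptional case disappears.

**Theorem 4.5.** The following statements are equivalent:

(i) the law of $W^{(n)}$ does not depend on $n$;

(ii) for every $a\in(0,\infty)^d$ there is $c(a)>0$ such that $\max_ia_iX_i\overset d=c(a)\|X\|$.

If they hold, then for some $\alpha>0$ the function $\exp\{-c(1/x_1,\dots,1/x_d)^\alpha\}$ is the distribution function of a Fréchet vector. Its ratio has the same law as the ratio of $X$.

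*Proof.* Let $L=L_{W^{(1)}}$. By (3) and Proposition 3.1(b), statement (i) means that $\int_0^\infty\{r_x(s)-L(x)\}e^{-ns}ds=0$ for all $n$ and $x$. This holds exactly when each $r_x$ is constant almost everywhere, the constant then being $L(x)$. By (2), that is statement (ii), with $c(e^{-x})=e^{-L(x)}$.

In this case $F=K(L)$, where $K$ is the distribution function of $\log\|X\|$. Apply Propositions 4.3 and 3.1(c). ∎

With linear forms in place of weighted maxima, (ii) defines Eaton's multidimensional versions of a random variable. The last part of Theorem 4.5 is the counterpart for maxima of a conjecture that Misiewicz made for sums; see Koldobsky (2009).

**Remark 4.6.** If $\zeta$ is a Fréchet vector and $R>0$ is independent of it, then $X=R\zeta$ satisfies (ii). Take $\mathbb P(R=r_k)=2^{-k}$ with $r_k=\exp(4^k)$, $k\geq1$. For every $c>0$,
$$2^k\,\mathbb P(\|X\|>cr_k)\to1+\mathbb P(\|\zeta\|>c),$$
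so the tail is not slowly varying. Since $\|X\|$ has no finite moment of positive order, it lies in no classical domain of attraction. Thus Theorem 4.4(a) cannot be proved by first showing that the maxima converge.

### 4.5 Moments

The limit does not determine the tail of the observations, but it bounds how light that tail can be.

**Theorem 4.7.** Suppose that $W^{(n)}\overset d\to W$. If $\mathbb E\|X\|^p<\infty$ for some $p>0$, then $W$ is a Fréchet ratio of shape $p$. If all moments of $\|X\|$ are finite, then $W$ is constant.

*Proof.* If $\|X\|$ is bounded, take $K=1_{[0,\infty)}$ as above. Otherwise $e^{pt}V(t\mathbf 1)$ is positive and tends to $0$. For large $j$, choose $b_j\geq j$ at which it is at least half its supremum over $[j,\infty)$, and put $n_j=\lceil1/V(b_j\mathbf 1)\rceil$. In Lemma 4.2 we get $v(0)=1$ and $v(t)\le2e^{-pt}$ for $t\geq0$.

In both cases, for $0<\alpha<p$,
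$$\int e^{\alpha t}\{K(L(x)+t)-1\}\,dt=-Ce^{-\alpha L(x)},\qquad0<C<\infty .$$
The left side is $d$-increasing. Letting $\alpha\uparrow p$ proves the first claim.

If all moments are finite, then for every $p$ the law of $W$ is that of the ratio of $(\sigma_iY_i^{1/p})_i$. Here the $Y_i$ are unit Fréchet, $\sigma\in\Delta$, and both may depend on $p$. As $p\to\infty$ along a subsequence, this vector converges in distribution to a constant. ∎

### 4.6 Convergence of the maxima

We now show that one sequence of numbers decides whether convergence of the ratio implies convergence of the maxima. Let $\tau_n$ be Kendall's tau of $(M^{(n)}_1,M^{(n)}_2)$.

**Theorem 4.8.** Let $X$ have positive coordinates and continuous margins. Suppose that $W^{(n)}\overset d\to W$, where $W$ has positive coordinates and $T=\log(W_1/W_2)$ is not constant. The following statements are equivalent:

(i) $M^{(n)}/a_n$ converges in distribution to a Fréchet vector, for some numbers $a_n>0$;

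(ii) $\tau_n$ converges to a limit $\tau<1$.

In this case, with $T'$ an independent copy of $T$, the shape of the Fréchet vector is
$$\alpha=\frac{2(1-\tau)}{\mathbb E|T-T'|}.\tag{10}$$

For an exactly max-stable pair, (10) is a form of a classical expression for Kendall's tau (cf. Tiago de Oliveira, 1980). The new assertion is that (ii) implies (i). Its proof uses the link between Kendall's tau and concurrent maxima, as in Dombry et al. (2018).

*Proof.* Under (i), the first two coordinates of the limit are Fréchet with the same shape and are not proportional. So they are not comonotone, and $\tau_n$ converges to their Kendall's tau, which is below $1$.

Assume (ii). In Steps 1–4 we take $d=2$ and use the notation of Remark 3.2.

*Step 1: consequences of (ii).* Suppose that the tail of $\|X\|$ were slowly varying. Then $q_0(s/n)-q_0(s'/n)\to\infty$ for $s<s'$. By (2), the distance between two independent copies of $\log\|M^{(n)}\|$ would tend to infinity in probability. Since $\log(M_1^{(n)}/M_2^{(n)})$ is tight, this would give $\tau_n\to1$. So the tail is not slowly varying.

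Let $Z,Z'$ be independent with distribution function $F$, and define
$$\mu(B)=\mathbb P(Z\vee Z'\in B,\ Z_1>Z_1',\ Z_2<Z_2').$$
Since $Z\vee Z'$ has distribution function $F^2$ and ties have probability zero,
$$\mu=\tfrac12\partial_{12}F^2-F\,\partial_{12}F.\tag{11}$$
The right side does not change when a constant is added to $F$.

The maxima of two blocks of size $n$ are discordant exactly when the two overall coordinate maxima fall in different blocks. Hence $1-\tau_n=4n^2\int F^{2n-2}d\mu$. By monotonicity, $\int e^{-zV}d\mu\sim(1-\tau)z^{-2}$ as $z\to\infty$. Karamata's Tauberian theorem (Feller, 1971, Section XIII.5) states that this is equivalent to
$$\mu\{V\le s\}\sim(1-\tau)s^2/2,\qquad s\downarrow0.\tag{12}$$
Also, $n(n-1)F^{n-2}\mu$ is the law of $\log M^{(n)}$ restricted to the event that different observations attain the two maxima. Therefore
$$n(n-1)\,\mu\{nV\le s,\ |x_1-x_2|>A\}\le e^s\,\mathbb P\big(|\log(M^{(n)}_1/M^{(n)}_2)|>A\big).\tag{13}$$

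*Step 2: regularity of the subsequential limits.* Let $b^*\le\infty$ be the upper endpoint of $\log\|X\|$. Take any $b_j\to b^*$ with $b_j<b^*$, put $n_j=\lceil1/V(b_j\mathbf 1)\rceil$, and let $v$ be a limit as in Lemma 4.2. Then $v(0)=1$.

Since $T$ is not constant, $0<H<1$ on some interval $[y_0,y_1]$ with $y_0<y_1$. Let $x,x'$ be the points of $\{L=0\}$ with $y=y_0$ and $y=y_1$. In the strip between them $L$ is strictly increasing in both variables, so $L(x\wedge x')=-h<0$. Apply the union bound
$$1-F(x\wedge x')\le\{1-F(x)\}+\{1-F(x')\}$$
to translates of these points. By (7), $v(t-h)\le2v(t)$ for all but countably many $t$. Thus $v$ is finite everywhere, and
$$u_j(x):=n_j\{F(x+b_j\mathbf 1)-1\}\to u(x):=-v(L(x))$$
whenever $v$ is continuous at $L(x)$.

It follows that $-v_\delta(L)$ is $2$-increasing for every mollification $v_\delta$ of $v$. Integrating (4) over $y\in[y_0,y_1]$ gives $v_\delta''+\kappa v_\delta'\le0$, with a constant $\kappa\geq0$ that depends only on $H$. Letting $\delta\to0$, we find that the distribution $e^{\kappa t}v'(t)$ is a nonincreasing function. Hence $v$ is locally Lipschitz, and there is $t_0\in[-\infty,\infty]$ such that $v$ is constant on $(-\infty,t_0)$ and $v'<0$ almost everywhere on $(t_0,\infty)$.

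*Step 3: a differential equation.* The $u_j$ are monotone and $u$ is continuous, so $u_j\to u$ locally uniformly. The positive measures $\partial_{12}u_j$ converge vaguely to $\partial_{12}u$. By (11) and Lemma 2.1, the measures $\mu_j=n_j^2\,\mu(\,\cdot+b_j\mathbf 1)$ satisfy
$$\mu_j=\tfrac12\partial_{12}u_j^2-u_j\partial_{12}u_j\ \longrightarrow\ \partial_1u\,\partial_2u\,dx=v'(t)^2H(y)(1-H(y))\,dt\,dy$$
vaguely. For $t_0<t_1<t_2$, let
$$B_j=\{x:v(t_2)<n_jV(x+b_j\mathbf 1)\le v(t_1)\}.$$
By (12), $\mu_j(B_j)\to(1-\tau)\{v(t_1)^2-v(t_2)^2\}/2$.

We compute this limit in a second way. Fix $A$ and a small $\epsilon>0$. Since $v$ is strictly decreasing on $(t_0,\infty)$, within the strip $|y|\le A$ the set $B_j$ eventually contains $\{t_1+\epsilon\le t\le t_2-\epsilon\}$ and is contained in $\{t_1-\epsilon\le t\le t_2+\epsilon\}$. By (13), its mass outside the strip is uniformly small for large $A$. Consequently,
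$$\gamma\int_{t_1}^{t_2}v'^2\,dt=(1-\tau)\int_{t_1}^{t_2}v\,|v'|\,dt,\qquad\gamma=\int H(1-H)\,dy=\tfrac12\mathbb E|T-T'|.$$
So if $t_0<\infty$, then $\gamma<\infty$ and $v'=-\alpha v$ on $(t_0,\infty)$, with $\alpha$ given by (10).

*Step 4: there is no constant part.* We have $b^*=\infty$. Otherwise $v(t)=0$ for $t>0$, although $v$ is continuous and $v(0)=1$. Put
$$\theta(b)=\log\{V(b\mathbf 1)/V((b+1)\mathbf 1)\}.$$
If $b_j\to\infty$ and $\liminf\theta(b_j)>0$, then every corresponding limit $v$ has $t_0<1$. By Step 3, $\theta(b_j+1)\to\alpha>0$.

Such a sequence exists by Step 1, so $\theta(b)\geq\alpha/2$ for arbitrarily large $b$. The same implication shows that, for all large $b$, $\theta(b)\geq\alpha/2$ entails $\theta(b+1)\geq\alpha/2$. Hence there is $b_0$ with $\theta(b_0+k)\geq\alpha/2$ for every integer $k\geq0$.

Every limit $v$ therefore satisfies $v(t+2)\le e^{-\alpha/2}v(t)$ for all $t$. This forces $t_0=-\infty$ and $v(t)=e^{-\alpha t}$. Choose $b_n$ with $nV(b_n\mathbf 1)=1$. By (7), $F^n(x+b_n\mathbf 1)\to\exp\{-e^{-\alpha L(x)}\}$ along the whole sequence, which is (i).

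*Step 5: general $d$.* Apply the bivariate case to $(X_1,X_2)$. It gives $b_n$ such that $\log M_1^{(n)}-b_n$ has a limit law $\exp\{-Ce^{-\alpha t}\}$ with $C>0$. Since $W$ has positive coordinates, $\log M^{(n)}-b_n\mathbf 1$ is tight in $\mathbb R^d$. By Lemma 4.2, every subsequential limit has a distribution function of the form $K(L_W)$.

As $x_2,\dots,x_d\to\infty$, $L_W(x)$ increases to $x_1-\mathbb EU_1$. Comparing first margins shows that $\mathbb EU_1$ is finite and that $K(t)=\exp\{-Ce^{-\alpha(t+\mathbb EU_1)}\}$. This does not depend on the subsequence, so (i) holds. ∎

## 5 Applications

### 5.1 The unit-Fréchet distribution

In the construction of Vila and Quintino (2025), Fréchet margins with a common shape are a modelling choice. For ratios of maxima, this choice is forced.

**Proposition 5.1.** Let $X_1,X_2>0$ have arbitrary continuous margins, and suppose that the copula of $M^{(n)}$ converges to $C_\rho$. Then $W_1^{(n)}$ converges to a nondegenerate law on $(0,1)$ if and only if, for some $\alpha,\sigma>0$ and all $c>0$,
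$$\frac{\mathbb P(X_2>ct)}{\mathbb P(X_2>t)}\to c^{-\alpha},\qquad\frac{\mathbb P(X_1>t)}{\mathbb P(X_2>t)}\to\sigma^\alpha\qquad(t\to\infty).$$
The limit is then ${\rm UF}(\sigma,\alpha,\rho)$.

*Proof.* By Gnedenko's theorem and tail equivalence (Resnick, 2008, Chapter 1), the two conditions hold exactly when both maxima, under a common scaling, have Fréchet limits of shape $\alpha$ with scale ratio $\sigma$. Together with the convergence of the copulas, this gives sufficiency and identifies the limit.

For necessity, Kendall's tau is continuous under convergence of copulas. So $\tau_n$ tends to the value $\tau_\rho<1$ belonging to $C_\rho$, and Theorem 4.8 applies. ∎

Without an assumption on the copula, the parameter $\alpha$ is only an upper bound for the tail index. Let $\rho<1$. The UF distribution function of Vila and Quintino (2025) gives
$$H(y)=\frac z{z+1}\,\frac{(z+1)^2-\rho}{(z+1)^2-\rho z},\qquad z=\frac{e^{\alpha y}}{\sigma^\alpha},$$
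so $H'/\{H(1-H)\}\to\alpha$ as $y\to-\infty$. By Remark 3.2 and Theorem 4.7, every $X$ with this limit ratio has $\mathbb E\|X\|^p=\infty$ for all $p>\alpha$. If $X$ has continuous margins and $\tau_n\to\tau<1$, then (10) shows that its tail index is exactly $\alpha(1-\tau)/(1-\tau_\rho)$.

### 5.2 Random utility models

Let alternative $i$ have utility $Z_i-x_i$, where $Z$ is a random vector in $\mathbb R^d$ with arbitrary dependence, and put $X=e^Z$. Suppose that $n$ independent copies of the whole menu are offered. For almost every $x$, an alternative of type $i$ is chosen with probability $\partial_iL_{W^{(n)}}(x)$. These probabilities determine $L_{W^{(n)}}$, so they are independent of $n$ exactly when statement (i) of Theorem 4.5 holds.

It follows that *every additive random utility model that is invariant under replication has the choice probabilities of a GEV model.* This is a version of Yellott's (1977) characterization for dependent utilities.

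The distributions of Robertson and Strauss (1981) have the form $\phi(h(e^{-x}))$, with $h$ positive and homogeneous of degree one. They satisfy statement (ii) of Theorem 4.5. Hence this class, although larger than the GEV class, produces no further choice probabilities, whatever the tail of $\phi$.

## 6 Conclusions

Ratios of correlated Fréchet variables play the role for ratios of maxima that the extreme value distributions play for maxima. They are the only limits outside the slowly varying case, and the only laws that a ratio can keep at every sample size. Their domains of attraction are larger than the classical ones, and under the hypotheses of Theorem 4.8 the convergence of Kendall's tau to a value below one accounts exactly for the difference.

Two problems are not treated here. One is to allow a separate normalizing sequence for each coordinate, which brings in Fréchet variables of unequal shapes. The other is the case of infinitely many coordinates, since the shape produced by Proposition 4.3 may decrease with the dimension.
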